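# BLOCKWISE GOLDSTEIN STATIONARITY IS HARDER THAN VALUE-FUNCTION STATIONARITY: LOWER BOUNDS FOR HYBRID-ORACLE MINIMAX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a stochastic minimax problem with a nonsmooth nonconvex outer variable, accessed through function values, and a smooth Polyak–Łojasiewicz inner variable, accessed through gradients. The ZOFOSGDA method reaches both blockwise and value-function $(\delta,\epsilon)$-Goldstein stationarity with $\widetilde O(d_1^{3/2}\delta^{-1}\epsilon^{-3})$ function values, where $d_1$ is the outer dimension. Its analysis requires $\delta=O(\epsilon)$, so its accuracy dependence is at best $\epsilon^{-4}$. We show that this limit is intrinsic to the blockwise criterion. For every radius up to a problem-dependent constant and $d_1\gtrsim\epsilon^{-4}\log(1/\epsilon)$, any randomized algorithm needs $\Omega(d_1\epsilon^{-4})$ function values. This holds with a well-conditioned strongly concave inner problem, arbitrary sample reuse, and $e^{cd_1}$ exact inner gradients. For unconstrained outer variables, fixed problem constants and $\delta\gtrsim\epsilon$, the bound is tight, whereas the value-function criterion costs only $O(d_1\delta^{-1}\epsilon^{-3})$. For every $\eta\in(0,1)$ and small $\epsilon$, we also prove the lower bound $d_1\epsilon^{-4+\eta}$ when $d_1\ge\epsilon^{-\eta}$. Hence no algorithm extends the blockwise ZOFOSGDA rate to $\delta=\epsilon^{1-\tau}$ for any $\tau\in(0,1)$. The proof uses a hard fixed-point problem to force Goldstein certificates to concentrate near their center.

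## 1 INTRODUCTION

Goldstein stationarity makes nonsmooth nonconvex optimization tractable by allowing gradients from a ball of radius $\delta$ to cancel. A larger ball makes the task cheaper. In minimization, the cost is $O(d\delta^{-1}\epsilon^{-3})$ stochastic function values (Kornowski & Shamir, 2024), which falls from $d\epsilon^{-4}$ at $\delta=\epsilon$ to $d\epsilon^{-3}$ at constant radius.

Anonymous (2026) studies $\min_x\max_y f(x,y)$ with $f$ nonsmooth in $x$, and smooth and projected-PŁ in $y$. That paper considers two kinds of generalized Goldstein stationary point (GGSP). The *value-function* criterion applies Goldstein's definition to $\Phi=\max_y f(\cdot,y)$. The *blockwise* criterion applies it to the slice $f(\cdot,y)$ and also asks that $y$ be nearly stationary for $f(x,\cdot)$. The ZOFOSGDA method attains both at the same cost, but only for $\delta\le c_\delta\epsilon$.

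It is natural to suspect that this restriction comes from the analysis. For ordinary smooth stationarity, one inner maximization turns a stationary point of $\Phi$ into a stationary pair (Lin et al., 2020), so the pairwise problem is essentially never the harder one.

We show that the restriction is real and that the two criteria separate once $\delta\gg\epsilon$.

**Table 1:** Stochastic function values needed, for fixed problem constants, small $\epsilon$, and $\delta<L/\ell$. Here $L$ is the Lipschitz constant and $\ell$ is the Lipschitz constant of $\nabla_y f$. Our results take $\mathcal X=\mathbb R^{d_1}$, and our lower bounds allow $e^{cd_1}$ inner gradients.

| Result | Criterion | Bound | Regime |
|---|---|---|---|
| Anonymous (2026) | both | $\widetilde O(d_1^{3/2}\delta^{-1}\epsilon^{-3})$ | $\delta\le c_\delta\epsilon$ |
| From Xia & Yuan (2026) | both | $\Omega(d_1\delta^{-1}\epsilon^{-3})$ | $\delta\gtrsim\epsilon$, $d_1\gtrsim\epsilon^{-2}\log\frac1\epsilon$ |
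| Proposition 5.3 | value function | $O(d_1\delta^{-1}\epsilon^{-3})$ | every $\delta$ |
| Proposition 5.3 | blockwise | $O(d_1\epsilon^{-4})$ | $\delta\gtrsim\epsilon$ |
| **Theorem 5.1** | blockwise | $\Omega(d_1\epsilon^{-4})$ | every $\delta$, $d_1\gtrsim\epsilon^{-4}\log\frac1\epsilon$ |
| **Theorem 5.2** | blockwise | $\Omega(d_1\epsilon^{-4+\eta})$ | every $\delta$, $d_1\ge\epsilon^{-\eta}$ |

This paper makes two contributions.

1. We construct a strongly concave coupling that *localizes* the Goldstein subdifferential. It adds an auxiliary outer block. All distant gradients have a positive component along one direction in this block, so they cannot cancel. The direction comes from a vector field that must vanish somewhere by Brouwer's theorem, but whose zeros take exponentially many queries to find.

2. We determine the function-value complexity of blockwise stationarity in high dimension for $\epsilon\lesssim\delta<L/\ell$ and fixed problem constants. It is $\Theta(d_1\epsilon^{-4})$, independently of $\delta$. At constant radius, this exceeds both the previous lower bound and the value-function complexity by a factor $1/\epsilon$. Thus the headline rate $d_1^{3/2}\epsilon^{-4}$ of ZOFOSGDA can be improved by $\sqrt{d_1}$, but no method with polynomial dependence on $d_1$ can lower the exponent 4.

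## 2 RELATED WORK

### 2.1 NONSMOOTH OPTIMIZATION

J. Zhang et al. (2020) gave finite-time guarantees for Goldstein stationarity. Lin et al. (2022) and Chen et al. (2023) obtained zeroth-order rates. Kornowski & Shamir (2024) reached linear dimension dependence using the online-to-nonconvex conversion of Cutkosky et al. (2023). Our upper bounds combine this conversion with the tracking estimate of Anonymous (2026). They are included for comparison and need no new technique.

The closest lower bounds are those of H. Zhang et al. (2026), on a bounded query domain, and Xia & Yuan (2026), on the whole space. Both have order $d\delta^{-1}\epsilon^{-3}$ and so decay with the radius. Our outer function uses ideas from these works: the Gaussian posterior argument for reusable samples from the former, and a hidden chain with a workspace, nested to fixed depth, from the latter. Hidden chains go back to Carmon et al. (2020). We give our own version because we need control of directional derivatives at two scales. Kornowski (2026) uses a related two-scale property for first-order lower bounds in minimization.

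### 2.2 MINIMAX OPTIMIZATION

Shi & Luo (2026) treat nonsmooth nonconvex–concave problems, with a saddle criterion that takes the Goldstein ball in both variables. Our lower bound concerns the blockwise criterion of Anonymous (2026), in which $y$ is held fixed. Lower bounds for smooth nonconvex–strongly-concave and nonconvex–PŁ problems (S. Zhang et al., 2021; Pan & Li, 2026) concern ordinary gradients. They transfer directly to Goldstein criteria only when $\delta=O(\epsilon)$.

Query lower bounds for fixed points (Hirsch et al., 1989; Rubinstein, 2016) underlie intractability results for general min-max problems (Daskalakis et al., 2021; Bernasconi et al., 2026). We use them to prove a sharp polynomial bound for a tractable problem. Lemma 4.1 is a self-contained variant of those fixed-point bounds, in the spirit of the fixed-point-free maps of Lin & Sternfeld (1985).

## 3 PRELIMINARIES

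### 3.1 NOTATIONS

Norms are Euclidean or spectral. We write $B(x,r)$ for the open ball and $P_r$ for projection onto the closed ball of radius $r$ about the origin. Set $t_+=\max\{t,0\}$ and $[t]=\min\{t_+,1\}$. The Jacobian of $F$ is $J_F$. The positive constants $c,C$ are absolute and may change between occurrences; $c_p,C_p$ may depend on $p$.

### 3.2 PROBLEM SETTING AND ASSUMPTIONS

We study
$$\min_{x\in\mathbb R^{d_1}}\max_{y\in\mathcal Y}f(x,y),\qquad f=\mathbb E_\xi f(\cdot,\cdot;\xi),\qquad \Phi(x)=\max_{y\in\mathcal Y}f(x,y),$$
where $\mathcal Y\subset\mathbb R^{d_2}$ is compact and convex and contains $0$. The inner dimension $d_2$ is arbitrary. Let
$$\mathcal G_\lambda(x,y)=\lambda^{-1}\big(\mathcal P_{\mathcal Y}(y+\lambda\nabla_yf(x,y))-y\big).$$

**Assumption 3.1.** For constants $\Delta,L,\ell>0$ and $0<\mu\le\ell/12$:

1. Each sample function is $L(\xi)$-Lipschitz on $\mathbb R^{d_1}\times\mathcal Y$, and $\mathbb EL(\xi)^2\le L^2$.
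2. The slice $f(x,\cdot)$ is continuously differentiable. The gradient $\nabla_yf(x,y;\xi)$ is unbiased, has variance at most $L^2$, and is $\ell$-Lipschitz in $(x,y)$ in mean square.
3. $\frac12\|\mathcal G_\lambda(x,y)\|^2\ge\mu(\Phi(x)-f(x,y))$ for all $x$, all $y\in\mathcal Y$, and $0<\lambda\le1/\ell$.
4. $\Phi(0)-\inf\Phi\le\Delta$ and $\Phi(0)-f(0,0)\le\Delta$.

This is the setting of Anonymous (2026) with an unconstrained outer variable. We write $\kappa=\ell/\mu$.

An algorithm may be randomized and adaptive. It has access to i.i.d. samples $\xi^1,\xi^2,\ldots$ through two oracles. An SZO query returns $f(x,y;\xi^h)$, and an SFO query returns $\nabla_yf(x,y;\xi^h)$. The algorithm chooses $x$, $y\in\mathcal Y$ and the label $h$, and may reuse labels freely. Its worst-case query counts are $Q_{\rm SZO}$ and $Q_{\rm SFO}$.

### 3.3 BACKGROUND FOR NONSMOOTH ANALYSIS

The Goldstein subdifferential $\partial_\delta F(x)$ is the convex hull of the Clarke subgradients of $F$ at points within distance $\delta$ of $x$. Fix $\lambda=1/(2\ell)$ and define
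$$r_x=\operatorname{dist}\big(0,\partial_\delta (f(\cdot,y))(x)\big),\qquad r_y=\|\mathcal G_\lambda(x,y)\|,\qquad r_\Phi=\operatorname{dist}(0,\partial_\delta\Phi(x)).$$
Our lower bounds hold unchanged for every $\lambda\le1/\ell$.

**Definition 3.2** (Anonymous, 2026). A random pair is an *expected blockwise GGSP* if $\mathbb Er_x\le\epsilon$ and $\mathbb Er_y\le\epsilon$. A random point is an *expected value-function GGSP* if $\mathbb Er_\Phi\le\epsilon$.

A Lipschitz function $F$ has *slope at least $s$ along $u$* on an open ball if $F(z+tu)-F(z)\ge st$ whenever $t\ge0$ and both points lie in the ball. This is equivalent to $\langle\nabla F,u\rangle\ge s$ almost everywhere in the ball. It implies the same inequality for every Clarke subgradient there (Clarke, 1990, Theorem 2.5.1).

**Definition 3.3.** Let $A,D\ge1$. A point $a$ is *$(A,D)$-steep* for $g$ if there is a unit vector along which $g$ has slope at least $1/4$ on $B(a,1/2)$ and slope at least $-A$ on $B(a,D)$.

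## 4 PROPOSED CONSTRUCTION

### 4.1 A COUPLING THAT LOCALIZES GOLDSTEIN CERTIFICATES

A steep point is nonstationary at small radii, but it may well be stationary at radii close to $D$. The coupling below keeps it nonstationary at every radius below $D$. Its first ingredient is a vector field with hidden zeros.

**Lemma 4.1 (Hidden zeros).** *Let $Q\ge2$ and $k\ge C\log Q$. There is a random map $N:\mathbb R^k\to\mathbb R^k$ with the following properties.*

1. *Every realization is $C_0$-Lipschitz for an absolute $C_0\ge1$, satisfies $\|N\|\le1$, and satisfies $\langle N(b),b\rangle\ge0$ for $\|b\|\ge1$.*
2. *Any algorithm that evaluates $N$ at most $Q$ times outputs a point with $\|N(b)\|=1$ with probability at least $0.99$.*

Write the outer variable as $(a,b)$ and the inner variable as $y=(v,w)$, with $b,w\in\mathbb R^k$. Given $A,D\ge1$, set
$$S=32C_0A,\qquad R=C_1S,\qquad S'=10(D+S),$$
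where $C_1$ is a large absolute constant. We use four further maps.

- A smooth feature map $\varphi$ with $\|\varphi\|\equiv R$ and Lipschitz constant at most $5R$, such that $\|\varphi(a)-\varphi(a')\|\ge R$ whenever $1/2\le\|a-a'\|\le D$.
- A cutoff $\chi(v)=\chi_0(\|v\|/R)$. Here $\chi_0$ is a fixed smooth function with values in $[0,1]$, equal to $0$ on $[0,1/4]$ and to $1$ on $[1/2,\infty)$.
- The soft clipping $\sigma(w)=w/\sqrt{1+\|w\|^2/R^2}$.
- The monotone map $M(b)=P_{S'}b-P_Sb$.

Let $\mathcal Y_0$ be the closed ball of radius $R+S'$ about the origin, and define
$$\begin{aligned}\mathcal C(a,b;v,w)={}&-\tfrac12\|v-\varphi(a)\|^2-\tfrac12\|w\|^2+\langle w,M(b)\rangle\\&+\big\langle\sigma(w),\,N(b/S)+\chi(v-\varphi(a))P_Sb\big\rangle+2R(\|b\|-S')_+.\end{aligned}\tag{1}$$
At the inner maximizer, $v$ records the position $a$ and $w$ records a direction. When $a'$ is far from $a$, the cutoff switches on and tilts the $b$-gradient along $w$.

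**Lemma 4.2 (Localization).** *The map $\varphi$ exists. There are $K=CA^2\ge3$ and $G\in[1,K]$, independent of $D$ and of the dimensions, such that the following hold.*

1. *$-\frac32I\preceq\nabla^2_y\mathcal C\preceq-\frac12I$ everywhere, and the unconstrained maximizer $y^\star(a,b)$ lies in $\mathcal Y_0$.*
2. *$\nabla_y\mathcal C$ is $K$-Lipschitz in $(a,b)$, and $\mathcal C$ is jointly $KD$-Lipschitz for $y\in\mathcal Y_0$.*
3. *$\max_y\mathcal C\ge0$ everywhere. At $(a,b)=0$, both $\max_y\mathcal C$ and $\max_y\mathcal C-\mathcal C(0;0)$ are at most $K$.*
4. *Suppose $a$ is $(A,D)$-steep for a Lipschitz function $g$, $\|N(b/S)\|=1$, and $\|y-y^\star(a,b)\|\le1/4$. Let $F(a',b')=Gg(a')+\mathcal C(a',b';y)$. Then $\operatorname{dist}(0,\partial_rF(a,b))\ge1/K$ for every $r<D$.*

### 4.2 AN OUTER FUNCTION WHOSE REACHABLE POINTS ARE STEEP

Fix a depth $p\ge1$, a positive multiple $T$ of 16, and a noise level $m\ge T$. Let $a=(a_0,\ldots,a_p)$ with $a_i\in\mathbb R^n$. Define
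$$\psi(t)=\min\{(t-1)_+,7\}-(-1-t)_+,\qquad q(t)=\min\{(t+2)_+,4\}.$$
For $t\in\mathbb R^T$, define the gates
$$\theta_j(t)=\min\Big\{\big[\min_{l<j}t_l-5\big],\,[4-t_j]\Big\},$$
where the first entry is $1$ for $j=1$. The gates are 1-Lipschitz and have disjoint closed supports.

Set $H_{-1}=H_0=1$ and $\Lambda_0=2\cdot5^p$. For $i\ge0$, put
$$\beta_i=2\Lambda_i+2,\qquad R_i=32\beta_iH_{i-1}.$$
Let $W_0=6R_0$ and, for $i\ge1$,
$$B_i=W_{i-1}+6,\quad \Lambda_i=2\cdot5^pB_i\sqrt T,\quad H_i=2B_iTH_{i-1},\quad W_i=\frac{2R_i}{\sqrt T\,H_{i-1}}.$$
There is one exception: *if $p=1$, we take $R_1=32\beta_1D$.* By induction, $B_i\le C_p$, $\beta_i\le C_p\sqrt T$ and $H_i\le C_pT^i$ for $i\le p$.

We define random functions $Z_i$ of $(a_0,\ldots,a_i)$ and noise terms $\zeta_i$ recursively.

*Level 0.* Draw $V\sim\mathcal N(0,I/n)$, conditioned on $1/2\le\|V\|\le2$. For a sample $\xi\sim\mathcal N(0,mI/n)$, let
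$$Z_0=\langle V,P_{3R_0}a_0\rangle,\qquad \zeta_0=\langle\xi,P_{3R_0}a_0\rangle.$$

*Level $i\ge1$.* Take $T$ independent copies $(Z^j,\zeta^j)$ of level $i-1$, all acting on $a_{<i}$. Draw an independent uniformly random orthonormal frame $U_1,\ldots,U_T\in\mathbb R^n$. With $H=H_{i-1}$, $t_j=\langle U_j,P_{3R_i}a_i\rangle/H$ and $z_j=Z^j(a_{<i})/H$, let
$$Z_i=H\sum_{j=1}^T\Big(B_i\psi(t_j)+\theta_j(t)\big(z_j+[z_j-1]\,q(t_j)\big)\Big),\qquad \zeta_i=\sum_{j=1}^T\theta_j(t)\zeta^j.\tag{2}$$

A sample now consists of $T^p$ independent Gaussian vectors. The vectors $V$ and $U_j$ belong to the instance. Finally, set
$$g=\sum_{i=0}^p\beta_i(\|a_i\|-R_i)_+-Z_p,\qquad g(\cdot;\xi)=g-\zeta_p(\cdot;\xi).$$

**Lemma 4.3 (Geometry).** *Let $n\ge\max\{T,p\log T\}$. Every realization satisfies $g(0)=0$, $g\ge-4H_p$, and $\mathbb E_\xi\operatorname{Lip}(g(\cdot;\xi))^2\le C_pm$. Every point with $Z_p(a)<3H_p$ is $(A,D)$-steep, where $A=C$ if $p=1$ and $A=C_p\sqrt T$ if $p\ge2$.*

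**Lemma 4.4 (Hardness).** *Let $D_*=D$ if $p=1$ and $D_*=1$ otherwise, and suppose*
$$n\ge C_pTD_*^2\log(nmT).\tag{3}$$
*Any algorithm that evaluates sample functions at most $c_pnmT^p$ times outputs a point with $Z_p(a)\le H_p$ with probability at least $0.99$.*

### 4.3 THE HARD MINIMAX INSTANCE

Take $A$ from Lemma 4.3 and $G,K$ from Lemma 4.2. Set
$$\alpha=\ell/2,\qquad s=4K^2\epsilon/\alpha,\qquad D=\frac{L}{\ell sK}=\frac{L}{8K^3\epsilon},\qquad \mathcal Y=s\mathcal Y_0.$$
Draw $N$ and $g$ independently. For $x=Ks\,(a,b)$, define
$$f(x,y;\xi)=\alpha s^2\big(Gg(a;\xi)+\mathcal C(a,b;y/s)\big).\tag{4}$$

## 5 COMPLEXITY GUARANTEES

We say that an algorithm *fails* if, on some instance satisfying Assumption 3.1, its output has $\max\{r_x,r_y\}\ge4\epsilon$ with probability at least $0.98$. Such an output is not an expected blockwise GGSP. In both theorems below, the instance is $(\ell/4)$-strongly concave in $y$ and its inner gradients are noiseless. Proofs are in Appendix D.

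**Theorem 5.1 (Tight lower bound).** *Let $\mathsf B=\min\{\Delta\ell,L^2\}$. Suppose $\epsilon^2\le c\mathsf B$, $0<\delta<L/\ell$, and $d_1\ge C(L/\epsilon)^4\log(L/\epsilon)$. Every algorithm with*
$$Q_{\rm SZO}\le c\,\frac{d_1L^2\,\mathsf B}{\epsilon^4},\qquad Q_{\rm SFO}\le e^{cd_1}$$
*fails.*

**Theorem 5.2 (Low dimension).** *For every $\eta\in(0,1)$ there is $\epsilon_0=\epsilon_0(\eta,\Delta,L,\ell)>0$ with the following property. If $\epsilon\le\epsilon_0$, $0<\delta<L/\ell$ and $d_1\ge\epsilon^{-\eta}$, then every algorithm with $Q_{\rm SZO}\le d_1\epsilon^{-4+\eta}$ and $Q_{\rm SFO}\le e^{cd_1}$ fails.*

**Proposition 5.3 (Upper bounds).** *Suppose Assumption 3.1 holds and $\epsilon\le L$. Either criterion in Definition 3.2 can be met with*
$$Q_{\rm SZO}=O\left(\frac{d_1L^2}{\epsilon^2}\Big(1+\frac{\Delta}{\delta'\epsilon}\Big)\right).$$
*Here $\delta'=\delta$ for the value-function criterion, and $\delta'=\min\{\delta,\epsilon/(12\kappa^{3/2}\ell)\}$ for the blockwise criterion. The count $Q_{\rm SFO}$ is independent of the dimensions and polynomial in $\kappa$, $L/\epsilon$ and $\Delta/(\delta'\epsilon)$.*

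**Corollary 5.4 (Separation).** *Fix $\Delta,L,\ell,\mu$. Let $\epsilon$ be small, $\epsilon/\ell\le\delta<L/\ell$, and $d_1$ as in Theorem 5.1. Among algorithms with $Q_{\rm SFO}\le e^{cd_1}$, the optimal SZO count is $\Theta(d_1\epsilon^{-4})$ for the blockwise criterion and $O(d_1\delta^{-1}\epsilon^{-3})$ for the value-function criterion.*

**Corollary 5.5 (The radius restriction).** *Fix $\Delta,L,\ell,\mu$, an exponent $\gamma\ge0$, and $\tau\in(0,1)$. At $\delta=\epsilon^{1-\tau}$, no algorithm finds an expected blockwise GGSP on all instances with $\widetilde O(d_1^{\gamma}\delta^{-1}\epsilon^{-3})$ total queries.*

**Remark.** Taking $\gamma=3/2$ shows that the condition $\delta=O(\epsilon)$ in the blockwise guarantee of ZOFOSGDA cannot be relaxed by any power of $\epsilon$, even if the algorithm is replaced.

## 6 CONCLUSION

For fixed problem constants and high dimension, enlarging the Goldstein radius from $\epsilon$ to a constant saves a factor $1/\epsilon$ for the value function and nothing for the blockwise criterion. The obstruction already appears with a well-conditioned strongly concave inner problem. We have not determined the optimal dependence on $\kappa$, and our low-dimensional bound loses a factor $\epsilon^\eta$.

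## A PROOF ROADMAP

1. **The coupling.** Appendix B shows that an algorithm cannot find a point with $\|N\|<1$. It also shows that steepness rules out blockwise stationarity wherever $\|N\|=1$.
2. **The outer function.** Appendix C shows that a non-steep point cannot be found with fewer than about $nmT^p$ function values.
3. **Main guarantees.** Appendix D verifies Assumption 3.1, chooses the parameters, and proves the upper bounds.

We repeatedly use the standard bound $\Pr(|\langle U,z\rangle|>t\|z\|)\le2e^{-kt^2/2}$ for $U$ uniform on the unit sphere of $\mathbb R^k$.

## B PROOFS FOR THE COUPLING

### B.1 PROOF OF LEMMA 4.1

Let $J=3Q+2$, and draw independent uniform unit vectors $e_0,\ldots,e_J$. Let $\mathcal E$ be the event that $|\langle e_i,e_j\rangle|\le0.01$ for all $i\ne j$. We define $N$ conditionally on $\mathcal E$.

**The map.** Let $\gamma$ be the piecewise linear curve with $\gamma(j)=e_j$, extended as a constant on each side of $[0,J]$. Let $\varrho(b)$ be the distance from $b$ to the curve.

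If $b$ is within $0.1$ of the segment from $e_i$ to $e_{i+1}$, then
$$\langle e_j,b\rangle\le0.11\ \text{ for } j\notin\{i,i+1\},\qquad \langle e_{j^*},b\rangle\ge0.39\ \text{ for some } j^*\in\{i,i+1\}.\tag{5}$$
On $\{\varrho<0.1\}$, put $\omega_j=(\langle e_j,b\rangle-1/4)_+$ and $\tau(b)=\sum_jj\omega_j/\sum_j\omega_j$. By (5),
$$\tau=i+\frac{\omega_{i+1}}{\omega_i+\omega_{i+1}}\in[i,i+1],$$
and the denominator is at least $0.14$. Hence $\tau$ is locally Lipschitz with an absolute constant.

Set $\pi_1=[3-\varrho/0.03]$ and $\pi_2=[2-\varrho/0.03]$, and define
$$\Gamma(b)=(1-\pi_1)e_0+\pi_1\gamma(\tau-2+4\pi_2),\qquad N(b)=P_1\big((b-\Gamma(b))/0.03\big).$$
Here $\Gamma=e_0$ wherever $\varrho\ge0.09$. Thus $\Gamma$ is globally Lipschitz with an absolute constant, and $\|\Gamma\|\le1$. Property 1 follows.

**Approximate fixed points lie at the end of the curve.** Let the segment with index $i$ be nearest to $b$. We claim that $\|b-\Gamma(b)\|\ge0.03$ unless $\varrho<0.03$ and $i=J-1$.

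- If $\varrho\ge0.09$ or $0.03\le\varrho\le0.06$, then $\Gamma(b)$ lies on the curve, so $\|b-\Gamma(b)\|\ge\varrho$.
- If $0.06<\varrho<0.09$, then $\pi_2=0$. For $i=0$, we have $\Gamma(b)=e_0$, which is on the curve. For $i\ge1$, $\Gamma(b)$ lies in $\operatorname{conv}\{e_0,\ldots,e_{i-1}\}$, so $\langle e_{j^*},b-\Gamma(b)\rangle\ge0.38$.
- If $\varrho<0.03$ and $i\le J-2$, then $\Gamma(b)=\gamma(\tau+2)$ lies in $\operatorname{conv}\{e_j:j\ge i+2\}$. The same inner product is again at least $0.38$.

Therefore $\|N(b)\|<1$ forces $\|b\|\le2$ and $\langle e_j,b\rangle>1/4$ for some $j>3Q$.

**The end is hidden.** Let $\Gamma_I$ be the same map built from $e_0,\ldots,e_I$. Set it to $0$ if these vectors violate the condition defining $\mathcal E$.

Suppose $\mathcal E$ holds, and either $\|b\|>2$ or $\langle e_j,b\rangle\le1/4$ for all $j>I$. By (5), every segment within $0.1$ of $b$ has index at most $I$. Hence $\Gamma(b)=\Gamma_{I+3}(b)$.

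Run the algorithm under the unconditioned law, answering query $t$ using $\Gamma_{3t}$. Treat the output as query $Q+1$. Query $b_t$ is then independent of every $e_j$ with $j>3(t-1)$. The probability that $\mathcal E$ fails, or that some such pair has $\|b_t\|\le2$ and $\langle e_j,b_t\rangle>1/4$, is at most $CQ^2e^{-ck}\le1/200$.

Outside this event, the simulated run equals the true run, and its output has $\|N\|=1$. Conditioning on $\mathcal E$ at most doubles the failure probability. ∎

### B.2 PROOF OF LEMMA 4.2

**The feature map.** We use random Fourier features (Rahimi & Recht, 2007). For i.i.d. $\omega_1,\ldots,\omega_I\sim\mathcal N(0,16\,\mathrm{Id})$, let
$$\varphi(a)=RI^{-1/2}\big(\cos\langle\omega_j,a\rangle,\ \sin\langle\omega_j,a\rangle\big)_{j\le I}.$$
Then $\|\varphi\|=R$, and $\|J_\varphi\|^2=R^2\|I^{-1}\sum_j\omega_j\omega_j^\top\|\to16R^2$ almost surely as $I\to\infty$. By the uniform law of large numbers,
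$$\|\varphi(a)-\varphi(a')\|^2\to2R^2\big(1-e^{-8\|a-a'\|^2}\big)$$
uniformly over $\|a-a'\|\le D$. The limit exceeds $1.7R^2$ when $\|a-a'\|\ge1/2$. Fix any finite realization with the required properties.

**Part 1.** Direct differentiation gives
$$\|\sigma\|\le R,\quad \|J_\sigma\|\le1,\quad \|\nabla^2\sigma\|\le C/R,\quad \|\nabla\chi\|\le C/R,\quad \|\nabla^2\chi\|\le C/R^2.$$
The term of (1) containing $\sigma$ therefore has $y$-Hessian of norm at most $CS/R$. This is at most $1/2$ when $C_1$ is large. The remaining terms have $y$-Hessian $-I$.

The cutoff vanishes near $v=\varphi(a)$, so $\nabla_v\mathcal C=0$ there for every $w$. Thus the unique maximizer satisfies
$$v^\star=\varphi(a),\qquad w^\star=M(b)+J_\sigma(w^\star)N(b/S).\tag{6}$$
Since $\|M\|\le S'-S$, we get $\|w^\star\|\le S'$ and $y^\star\in\mathcal Y_0$.

**Part 2.** With $\chi$ and $\nabla\chi$ evaluated at $v-\varphi(a)$,
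$$\nabla_v\mathcal C=-(v-\varphi(a))+\langle\sigma(w),P_Sb\rangle\nabla\chi,$$
$$\nabla_w\mathcal C=-w+M(b)+J_\sigma(w)\big(N(b/S)+\chi P_Sb\big).$$
Both are $CR$-Lipschitz in $(a,b)$. Moreover, $\nabla_a\mathcal C=-J_\varphi^\top\nabla_v\mathcal C$. For $y\in\mathcal Y_0$, almost everywhere,
$$\|\nabla_y\mathcal C\|\le3(R+S'),\qquad\|\nabla_a\mathcal C\|\le15R(R+S'),\qquad\|\nabla_b\mathcal C\|\le C(R+S').$$
All three are at most $CA^2D$.

**Part 3.** Choosing $y=(\varphi(a),0)$ gives $\max_y\mathcal C\ge0$. At $(a,b)=0$, equation (6) gives $\max_y\mathcal C\le\max_w(\|w\|-\|w\|^2/2)=1/2$. Also $\mathcal C(0;0)=-R^2/2$.

**Part 4.** We first show that the recorded direction is nonzero. The vector $M(b)$ is a nonnegative multiple of $b$ and vanishes for $\|b\|\le S$. Lemma 4.1(1) therefore gives $\|M(b)+N(b/S)\|\ge1$.

If $\|w^\star\|<1/2$, then $\|J_\sigma(w^\star)-I\|\le C/R\le1/2$, and (6) gives $\|w^\star\|\ge1/2$, a contradiction. Hence $\|w\|\ge1/4$. Write $\hat w=w/\|w\|$ and $\sigma(w)=\varsigma\hat w$. Then $1/5\le\varsigma\le\min\{\|w\|,R\}$.

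We claim that for almost every $(a',b')\in B((a,b),D)$,
$$\langle\nabla_b\mathcal C(a',b';y),\hat w\rangle\ge\varsigma\Big(\chi(v-\varphi(a'))-\frac1{32A}\Big).\tag{7}$$
The map $b'\mapsto N(b'/S)$ is $1/(32A)$-Lipschitz, so its term contributes at least $-\varsigma/(32A)$. The other terms sum to
$$\|w\|\,\hat w^\top J_M\hat w+\varsigma\chi\,\hat w^\top J_{P_S}\hat w+2R\,\mathbf 1_{\{\|b'\|>S'\}}\Big\langle\frac{b'}{\|b'\|},\hat w\Big\rangle,$$
where $0\preceq J_{P_S}\preceq I$. We show that this sum is at least $\varsigma\chi$.

- If $\|b'\|<S'$, then $J_M=I-J_{P_S}\succeq0$. The sum is at least $\varsigma\,\hat w^\top(I-(1-\chi)J_{P_S})\hat w\ge\varsigma\chi$.
- If $\|b'\|>S'$, then $M(b')=(S'-S)b'/\|b'\|$, so $J_M\succeq0$. Also $\|M(b)\|\ge9(D+S)\ge18$ and $\|w-M(b)\|\le5/4$. Thus $\hat w$ is within $0.14$ of $b/\|b\|$, which is within $2D/S'\le0.2$ of $b'/\|b'\|$. The last term is therefore at least $R\ge\varsigma\chi$.

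This proves (7).

Next, $\|v-\varphi(a')\|\le2R+1$, so $\|\nabla_a\mathcal C(a',b';y)\|\le CR^2$. Choose $G=O(A^2)$ so that this bound is at most $G/16$. Let $u$ witness the steepness of $a$, and test against the fixed vector
$$z=\big(u,\ 2GA\,\hat w/\varsigma\big),\qquad\|z\|\le11GA.$$
If $\|a'-a\|<1/2$, then (7) and $\chi\ge0$ give
$$\langle\nabla F,z\rangle\ge G/4-G/16-G/16=G/8.$$
If $1/2\le\|a'-a\|<D$, then $\|v-\varphi(a')\|\ge R/2$, so $\chi=1$ and
$$\langle\nabla F,z\rangle\ge-GA-G/16+2GA-G/16\ge G/8.$$
These bounds hold almost everywhere on $B((a,b),D)$. They pass to Clarke subgradients and to convex combinations. Every element of $\partial_rF(a,b)$ thus has norm at least $1/(88A)\ge1/K$. ∎

## C PROOFS FOR THE OUTER FUNCTION

### C.1 PROOF OF LEMMA 4.3

**Size.** We have $|Z_i|\le W_iH_i$. This is clear for $i=0$. For $i\ge1$, at most one gate is nonzero and $|\psi(t)|\le|t|$, so
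$$|Z_i|\le3B_i\sqrt TR_i+B_iH_{i-1}\le4B_i\sqrt TR_i=W_iH_i.$$
Since $\psi\le7$, we also have $Z_p\le(7B_pT+B_p)H_{p-1}\le4H_p$. By induction $Z_i(0)=0$. This gives the first two claims.

**Lipschitz bounds.** Near any point, at most one gate is nonzero. Hence
$$t\mapsto\sum_j\theta_j(t)\big(z_j+[z_j-1]q(t_j)\big)\quad\text{is }(B_i-1)\text{-Lipschitz}.\tag{8}$$
It follows that $Z_i$ is $2B_i\sqrt T$-Lipschitz in $a_i$. The map $z\mapsto z+[z-1]q$ has slope between 1 and 5. Each further level therefore multiplies the Lipschitz constants in lower blocks by at most 5. Thus $Z_p$ is $\Lambda_i$-Lipschitz in $a_i$, and $g$ is $2\beta_i$-Lipschitz in $a_i$.

Starting from $\operatorname{Lip}(Z_0)\le2$, induction also gives
$$\operatorname{Lip}(Z_i)\le2B_i\sqrt T+10H_{i-1}\le2H_i.\tag{9}$$

Let $X$ be the largest norm among the $T^p$ vectors in a sample. Then $|\zeta_i|\le3R_0X$, and by induction $\operatorname{Lip}(\zeta_i)\le(1+3iR_0)X$. Each vector satisfies $\mathbb E\exp(n\|\xi\|^2/4m)=2^{n/2}$. Jensen's inequality gives
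$$\mathbb EX^2\le\frac{4m}{n}\Big(p\log T+\frac n2\log2\Big)\le6m.$$
Since $T\le m$, the moment bound follows.

**An ascent direction.** We prove the following by induction on $i$.

> Suppose $\|a_l\|\le2R_l$ for all $l\le i$, and $Z_i(a)<3H_i$. Then there are a block $l\le i$ and a unit vector $u$ in that block such that $\langle u,a_l\rangle\le7H_{l-1}$ and $Z_i$ has slope at least $1/2$ along $u$ on $B(a,1/2)$.

All projections act as the identity on this ball. For $i=0$, take $u=V/\|V\|$.

Let $i\ge1$. If every $t_j\ge7$, all gates vanish and $Z_i\ge6B_iTH_{i-1}=3H_i$. So there is a first index $j$ with $t_j<7$. On the ball, each coordinate of $t$ changes by less than $1/2$.

- If $|t_j|\ge3/2$, then $\psi'(t_j)=1$ throughout the ball. By (8), $Z_i$ has slope at least 1 along $U_j$.
- If $|t_j|<3/2$, then $\theta_j=1$ throughout the ball and the other gates vanish. There are two subcases.
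  - If $z_j\ge3$, then (9) gives $z_j>2$ throughout the ball. Since $q'(t_j)=1$ there and $\psi$ is nondecreasing, the slope along $U_j$ is at least 1.
  - If $z_j<3$, use the direction supplied by the induction hypothesis for $Z^j$. It leaves $t$ unchanged, and $z\mapsto z+[z-1]q$ has slope at least 1.

This completes the induction.

**Steepness.** Let $Z_p(a)<3H_p$. We find $u$ along which $-g$ has the required slopes, so that $-u$ witnesses steepness.

If $\|a_l\|>2R_l$ for some $l$, take $u=-a_l/\|a_l\|$. On $B(a,R_l/2)$, the penalty in block $l$ is active, and $-g$ has slope at least $\beta_l/2-\Lambda_l=1$.

Otherwise, take the ascent direction above. On $B(a,1/2)$, the derivative of the penalty along $u$ is at most $8\beta_lH_{l-1}/R_l\le1/4$. So $-g$ has slope at least $1/4$ there.

For $p\ge2$, the bound on $B(a,D)$ follows from $2\beta_l\le C_p\sqrt T$. For $p=1$, there are three possible directions.

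- A direction in block 0 has slope at least $-2\beta_0$ everywhere.
- The radial direction in block 1 has slope at least 1 on $B(a,D)$, because $D\le R_1/2$.
- For $u=U_j$, the projection $P_{3R_1}$ acts as the identity on $B(a,D)$. By (8) and the monotonicity of $\psi$, $Z_1$ has slope at least $-B_1$ there. The penalty has derivative at most $\beta_1(7+D)/R_1\le1/4$.

Since $\beta_0$ and $B_1$ are absolute when $p=1$, so is $A$. ∎

### C.2 PROOF OF LEMMA 4.4

Put $Q=nmT^p+1$. A *level-$i$ experiment* is a randomized adaptive procedure that names at most $Q$ points. After naming a point, it may *pay* to see $Z_i+\zeta_i(\cdot;\xi^h)$ there, for a label $h$ of its choice. It *wins* if some named point has $Z_i>H_i$.

Let $N_i=(T/8)^i\,c\,nm/R_0^2$. We show that an experiment paying at most $N_i$ times wins with probability at most $0.01$. The lemma follows by taking $i=p$ and naming the output as a final unpaid point.

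**Level 0.** First let $V\sim\mathcal N(0,I/n)$ be unconditioned. Each payment reveals a linear functional of $V+\xi^h$. Orthogonalize it against the earlier functionals with the same label. It then reveals either nothing new or $\langle V,e_t\rangle$ plus fresh $\mathcal N(0,m/n)$ noise, where the unit vector $e_t$ is determined by the past.

Given the transcript and the internal randomness, $V$ is therefore Gaussian, with some mean $\bar V$ and covariance
$$\Sigma=\frac1n\Big(I+\frac1m\sum_te_te_t^\top\Big)^{-1}.$$
We have $\Sigma\preceq I/n$ and $\operatorname{tr}\Sigma\ge1-N_0/(nm)$. Hence $\mathbb E\|\bar V\|^2=1-\mathbb E\operatorname{tr}\Sigma\le N_0/(nm)$.

All named points are determined by this conditioning, and their projections have norm at most $3R_0$. A win requires $3R_0\|\bar V\|>1/2$, or $\langle V-\bar V,P_{3R_0}a_0\rangle>1/2$ at a named point. By Markov's inequality, the Gaussian tail bound and (3), its probability is at most
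$$\frac{36R_0^2N_0}{nm}+Q\exp\Big(-\frac{n}{72R_0^2}\Big)\le\frac1{200}.$$
Conditioning on $1/2\le\|V\|\le2$ at most doubles this.

**Level $i$: an ideal run.** Maintain a counter $\nu$, initially 1. When a point is named, increase $\nu$ repeatedly while $z_\nu>1$ at that point. The run *finishes* as soon as $\nu>T/4$. Otherwise, a payment is answered using (2), with $t_l$ replaced by $0$ for all $l\ge\nu$.

Call a named point *bad* if the run has not finished and $|t_l|>1$ for some $l\ge\nu$, where $\nu$ is the updated counter.

Before the run finishes, the ideal answer is correct at every point that is not bad. Indeed, with or without the replacement:

- $\psi(t_l)=0$ for $l\ge\nu$;
- the gates after $\nu$ vanish;
- $\theta_\nu$ depends only on $t_1,\ldots,t_{\nu-1}$;
- $[z_\nu-1]=0$.

Such a point also has $Z_i\le7B_i\nu H_{i-1}\le H_i$. So the true run can win only if the ideal run finishes or names a bad point.

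**Bad points are unlikely.** While $\nu\le l$, the ideal run does not use $U_l,\ldots,U_T$. Given $U_1,\ldots,U_{l-1}$ and all randomness outside the frame, $U_l$ is uniform on the unit sphere of a subspace of dimension at least $n-T$. A union bound over points and indices bounds the probability of a bad point by
$$2QT\exp\Big(-\frac{(n-T)H_{i-1}^2}{18R_i^2}\Big)\le\frac1{200}.$$
Here we used (3) and $(R_i/H_{i-1})^2\le C_pTD_*^2$.

**Finishing is unlikely.** Call stage $j$ *short* if the counter passes $j$ after at most $N_{i-1}$ payments were answered with $\nu=j$. Let $\mathcal F_j$ be generated by the internal randomness, the frame $U$, and the copies $l<j$ together with their noise. It determines which earlier stages are short, and it is independent of copy $j$.

Given $\mathcal F_j$, we build a level-$(i-1)$ experiment for copy $j$. Simulate the ideal run until the counter reaches $j$, and then hold the counter at $j$. From then on, name the $a_{<i}$-part of every point, including the point at which the counter reached $j$.

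During stage $j$, each ideal answer is a known quantity plus a known multiple of $Z^j+\zeta^j$. It can therefore be produced with one payment to copy $j$. Stop just before exceeding $N_{i-1}$ payments. If stage $j$ is short, this experiment wins. By induction,
$$\Pr(\text{stage }j\text{ is short}\mid\mathcal F_j)\le0.01.$$

Finishing within $N_i=(T/8)N_{i-1}$ payments requires at least $T/8$ of the first $T/4$ stages to be short. Since $T\ge16$, this has probability at most $2^{T/4}(0.01)^{T/8}\le0.04^2<1/200$. Adding the two probabilities completes the induction. ∎

## D PROOFS OF THE MAIN RESULTS

### D.1 ADMISSIBILITY AND FAILURE ON THE INSTANCE (4)

Let $n=\lfloor d_1/(2p+2)\rfloor$ and $k=d_1-(p+1)n\ge d_1/2$. Suppose that (3) holds and that
$$m=c_p\frac{L^2}{K^4\epsilon^2}\ge T,\qquad D\ge1,\qquad C_pK^5T^p\epsilon^2\le\Delta\ell.\tag{10}$$
We verify Assumption 3.1.

*Lipschitz continuity.* The coupling contributes at most $\alpha sKD=L/2$. The other term contributes at most $\alpha s\operatorname{Lip}(g(\cdot;\xi))$. By Lemma 4.3, its second moment is at most $16K^4\epsilon^2C_pm\le L^2/4$.

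*Inner gradient.* It does not depend on $\xi$. It is $\alpha$-Lipschitz in $x$ and $(3\alpha/2)$-Lipschitz in $y$, hence jointly $\ell$-Lipschitz. The strong concavity modulus is $\alpha/2=\ell/4$.

*Projected-PŁ condition.* The unconstrained maximizer $y^\star$ of $f(x,\cdot)$ lies in $\mathcal Y$. For $\lambda\le1/\ell$, the projected ascent map fixes $y^\star$ and is a $(1-\lambda\alpha/2)$-contraction. Therefore
$$\|\mathcal G_\lambda(x,y)\|\ge\tfrac\alpha2\|y-y^\star\|.\tag{11}$$
Since $\Phi(x)-f(x,y)\le\frac{3\alpha}4\|y-y^\star\|^2$, the condition holds with constant $\alpha/6=\ell/12$.

*Initial gaps.* Both are at most $\alpha s^2(4GH_p+K)\le C_pK^5T^p\epsilon^2/\ell\le\Delta$.

Now consider an algorithm with $Q_{\rm SZO}\le c_pnmT^p$ and at most $2e^{cd_1}$ queries in total.

Given $N$, its SFO queries can be answered without access to $g$, and each SZO query needs one sample value of $g$. By Lemmas 4.4 and 4.3, the $a$-part of its output is steep with probability at least $0.99$.

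Given $g$ and the samples, each query needs one evaluation of $N$. By Lemma 4.1, the $b$-part of the output has $\|N(b/S)\|=1$ with probability at least $0.99$.

Suppose both events occur. If $\|y-y^\star\|>s/4$, then (11) gives $r_y\ge\alpha s/8\ge4\epsilon$. Otherwise, Lemma 4.2(4) applies at the normalized radius $\delta/(Ks)<D$ and gives
$$r_x\ge\frac{\alpha s}{K}\cdot\frac1K=4\epsilon.$$
Thus $\max\{r_x,r_y\}\ge4\epsilon$ with probability at least $0.98$. By averaging, the same holds on some fixed instance.

### D.2 PROOF OF THEOREM 5.1

Take $p=1$, so that $K$ is an absolute constant. Then $m=\Theta(L^2/\epsilon^2)$ and $D=\Theta(L/\epsilon)$. Let $T=16\lfloor c'\mathsf B/\epsilon^2\rfloor$ for a small absolute $c'$. The accuracy assumption gives $T\ge16$ and (10).

Since $TD^2=O((L/\epsilon)^4)$, the dimension assumption gives (3). It also gives $Q_{\rm SZO}\le d_1^2\le e^{cd_1}$. Finally, $nmT=\Theta(d_1L^2\mathsf B\epsilon^{-4})$, so Appendix D.1 applies. ∎

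### D.3 PROOF OF THEOREM 5.2

Choose $p\ge2$ with $18/(p+5)<\eta$. In this proof, implicit constants depend on $p,\Delta,L,\ell$.

Now $K=\Theta(T)$. The last condition in (10) holds for $T=\Theta(\epsilon^{-2/(p+5)})$ with a small constant. Then $m=\Theta(T^{p+1})$ and $D=\Theta(T^{(p-1)/2})$, so the other conditions in (10) hold for small $\epsilon$.

Because $d_1\ge\epsilon^{-\eta}$ and $2/(p+5)<\eta$, both (3) and $Q_{\rm SZO}\le e^{cd_1}$ hold for small $\epsilon$. Finally,
$$c_pnmT^p=\Theta(d_1T^{2p+1})=\Theta\big(d_1\epsilon^{-4+18/(p+5)}\big).$$
This exceeds $d_1\epsilon^{-4+\eta}$ for small $\epsilon$, so Appendix D.1 applies. ∎

### D.4 PROOF OF PROPOSITION 5.3

Let $f_\rho$ and $\Phi_\rho$ denote averages over the outer ball of radius $\rho$. We use three facts from Anonymous (2026, Lemmas 4.4, 4.5, 5.3, D.2 and Corollary D.5).

- $\Phi_\rho$ is continuously differentiable, $\nabla\Phi_\rho(x)\in\partial_\rho\Phi(x)$, and $\nabla_xf_\rho(x,y)\in\partial_\rho(f(\cdot,y))(x)$.
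- An average of $d_1$ independent two-point estimates has mean $\nabla_xf_\rho(x,y)$ and variance at most $2L^2$.
- With $\vartheta=3\kappa^{3/2}$,
$$\|\nabla\Phi_\rho(x)-\nabla_xf_\rho(x,y)\|\le\vartheta\big(r_y(x,y)+\ell\rho\big).\tag{12}$$

The constant in (12) follows from $C_r/\mu\le8\kappa^3$ in that paper's notation.

The vector $\mathcal G_\lambda$ is a feasible direction, so $\|\mathcal G_\lambda\|^2\le\langle\nabla_yf,\mathcal G_\lambda\rangle\le L\|\mathcal G_\lambda\|$. Every inner gap is therefore at most $L^2/(2\mu)$. At any $x$, projected minibatch gradient ascent (Ghadimi et al., 2016) returns $y$ with $\mathbb Er_y\le\epsilon/(32\vartheta)$ using $\operatorname{poly}(\kappa,L/\epsilon)$ SFO queries.

Set $r=\delta'/2$ and $\rho=\min\{r,\Delta/L,\epsilon/(32\vartheta\ell)\}$. An inner solve followed by $d_1$ two-point estimates gives an estimator of $\nabla\Phi_\rho(x)$. Its second moment is at most $3L^2$. Its bias, conditional on $y$, has expected norm at most $\epsilon/16$.

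**The method.** Run $\lceil12\Delta/(r\epsilon)\rceil$ consecutive blocks of $I=\lceil(32L/\epsilon)^2\rceil$ steps, starting from $0$. At step $t$, set $x_t=x_{t-1}+u_t$. Compute the estimator $g_t$ at a uniformly random point $x'_t$ of the segment from $x_{t-1}$ to $x_t$. Choose the increments $u_t$ by online gradient descent on the losses $\langle g_t,\cdot\rangle$ over the ball of radius $r/I$, restarting in each block.

**One block.** Let $\bar g$ and $\bar h$ be the block averages of $g_t$ and $\nabla\Phi_\rho(x'_t)$. The standard regret bound gives
$$\mathbb E\sum_t\langle g_t,u_t\rangle\le-r\,\mathbb E\|\bar g\|+rL\sqrt{3/I}.$$
We also have
$$\mathbb E\big(\Phi_\rho(x_t)-\Phi_\rho(x_{t-1})\big)=\mathbb E\langle\nabla\Phi_\rho(x'_t),u_t\rangle,\qquad \mathbb E\|\bar g-\bar h\|\le\frac{\epsilon}{16}+L\sqrt{2/I}.$$
Combining these with the bias bound,
$$\mathbb E\|\bar h\|\le\frac{\mathbb E(\text{decrease of }\Phi_\rho\text{ over the block})}{r}+\frac\epsilon8+\frac{4L}{\sqrt I}.$$
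The total decrease is at most $\Delta+2L\rho\le3\Delta$. A uniformly chosen block therefore has $\mathbb E\|\bar h\|\le\epsilon/2$.

**The output.** Let $\hat x$ be the starting point of the chosen block. All its points $x'_t$ lie within $r$ of $\hat x$, so $\bar h\in\partial_{\delta'}\Phi(\hat x)$. This proves the value-function claim.

For the blockwise claim, obtain $\hat y$ by one inner solve at $\hat x$. The block average of $\nabla_xf_\rho(x'_t,\hat y)$ belongs to $\partial_{\delta'}(f(\cdot,\hat y))(\hat x)$. Since $r_y$ is $\ell$-Lipschitz in $x$, (12) bounds its expected distance from $\bar h$ by
$$\vartheta\big(\mathbb Er_y(\hat x,\hat y)+\ell\delta'\big)\le\epsilon/32+\epsilon/4.$$
Hence $\mathbb Er_x\le\epsilon$ and $\mathbb Er_y\le\epsilon$. Each step uses $2d_1$ SZO queries and one inner solve, which gives the stated counts. ∎

### D.5 PROOFS OF COROLLARIES 5.4 AND 5.5

Corollary 5.4 combines Theorem 5.1 with Proposition 5.3. The polynomial SFO count of the proposition is below $e^{cd_1}$ for small $\epsilon$.

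For Corollary 5.5, choose $\eta\in(0,1)$ with $\gamma\eta<\tau$, and let $d_1=\lceil\epsilon^{-\eta}\rceil$. The supposed algorithm would use $\widetilde O(\epsilon^{-4+\tau-\gamma\eta})=o(\epsilon^{-4})$ queries. For small $\epsilon$, this is below both $d_1\epsilon^{-4+\eta}$ and $e^{cd_1}$, and $\delta<L/\ell$. This contradicts Theorem 5.2. ∎
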